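\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Momentum Against Translated Losses: A Short Proof of the Regret Bounds of Byzantine-Robust Distributed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the two regret theorems of Dong, Wu, Ling and Tian on distributed online learning with Byzantine participants. The first bounds the adversarial regret of robustly aggregated gradient descent. The second shows that robustly aggregated momentum has stochastic regret $\mathcal{O}(\sqrt T)$ or $\mathcal{O}(\log T)$ on i.i.d.\ losses. We deduce both from one deterministic regret inequality. The observation is that, after a change of variable, the momentum algorithm is inexact online gradient descent on translates of the expected loss. No Lyapunov function has to be designed, and the distance between the momentum and the gradient is never estimated. The assumptions and parameter ranges of the original theorems are covered in full, and the bounds improve: the factor $L^4/\mu^4$ in the stochastic regret becomes $L^2/\mu^2$ in the Byzantine term and disappears from the sampling term.
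\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} online learning, each decision is made before the loss that judges it is revealed, and the learner is compared with the best fixed decision \cite{zinkevich,hazan}. In the distributed version, the losses arrive at several participants, and a server combines their proposals. Some participants may be Byzantine and propose whatever they like, so the server uses a robust aggregation rule in place of the average.

Dong, Wu, Ling and Tian \cite{dong} proved two theorems about this model for smooth and strongly convex losses. When the losses are adversarial, robustly aggregated gradient descent has a linear regret bound, and linear growth can occur. When the losses are i.i.d., adding momentum makes the stochastic regret sublinear. Their two proofs are separate. The second controls the distance to the minimizer, the error with which the momentum tracks the gradient, and the disagreement among honest participants. The first two quantities feed into each other, and all three are merged into a Lyapunov function with tuned weights. This suggests a question: \textit{Can the stochastic theorem be read off from the adversarial analysis?}

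We show that it can. Subtract from the decision $w_t$ a suitable multiple $s_t$ of the previous average momentum. The sequence $w_t-s_t$ then performs inexact online gradient descent on the translates $F(\cdot+s_t)$ of the expected loss $F$, plus linear noise. An adversarial regret bound applies no matter how the losses were produced. In the translated game, the learner still pays $F(w_t)$, while the minimizer $w^*$ pays $F(w^*+s_t)\le F(w^*)+\frac L2\|s_t\|^2$. It remains to bound $s_t$ and the aggregation error. Both are controlled by moving averages, and one elementary estimate handles them.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:problem} describes the model. Sections \ref{sec:adv} and \ref{sec:sto} state the adversarial and stochastic bounds and compare them with those of \cite{dong}. Section \ref{sec:conc} concludes. The appendices contain the complete proofs, which quote only one textbook fact, inequality \eqref{eq:smooth}.

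\section{Related works}
\label{sec:related}

Local momentum was shown to give Byzantine-robust convergence on nonconvex problems by Karimireddy, He and Jaggi \cite{karimireddy}; see also \cite{farhadkhani}. From \cite{karimireddy} we take the idea that momentum shrinks the disagreement among honest participants. For strongly convex objectives, the works of \cite{allouah} and \cite{xiang} construct Lyapunov functions, as does \cite{dong}. The work of \cite{ruan} obtains last-iterate bounds under the Polyak--{\L}ojasiewicz condition, with a horizon-dependent schedule and a momentum parameter proportional to $L$ times the step size. These papers address matters that we leave aside, such as nonconvexity, privacy, and momentum on heterogeneous data. The work of \cite{otsuka} analyzes robust momentum through a virtual iterate, namely the mean of the honest proposals. That iterate removes the aggregation error of the current step, whereas ours removes the momentum.

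Our tools have well-known origins. The change of variable is standard for the heavy-ball method without attacks \cite{ghadimi,yang,sebbouh}. The closest technique is perturbed iterate analysis \cite{mania}, in the form given by Stich and Karimireddy \cite{stich}, where one pays a multiple of the squared gap between the real and virtual iterates and absorbs it afterwards. Using a regret bound as a black box while querying gradients at averaged points is the idea of anytime online-to-batch conversion \cite{cutkosky}. Robust aggregation is treated as an inexact gradient oracle in \cite{gaucher}. Our Lemma \ref{lem:ogd} is the telescoping argument of \cite{hazan} with an error term. Regret bounds that involve gradients at the comparator appear in \cite{dong} and in work of Gao et al.\ described in \cite[Appendix H.2]{sakaue}.

What we add is to put the gap between the two iterates into the losses. The robust momentum theorem then becomes an application of the inequality that proves the adversarial theorem, and needs no descent analysis of its own. We are not aware of this reduction in the literature on Byzantine robustness. Table \ref{tab} compares the outcome with \cite{dong}.

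\begin{table}[ht]
\caption{Two analyses of the same algorithms with the same parameters ($\kappa=L/\mu$; absolute constants omitted)}
\label{tab}
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
 & Dong et al.\ \cite{dong} & this paper\\ \midrule
descent analyses & one for each theorem & one in total\\
recursion for the tracking error $\bar m_t-\nabla F(w_t)$ & needed & not needed\\
Lyapunov function for momentum & three weighted terms & not needed\\ \midrule
adversarial regret, coefficient of $\xi^2\log T$ & $\kappa/\mu$ & $1/\mu$\\
stochastic regret, coefficient of $\sigma^2\sum_t\eta_t$ & $\kappa^4(1/h+hC_\alpha^2)$ & $1/h+\kappa^2hC_\alpha^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Statement}
\label{sec:problem}

We use the model of \cite{dong}. There are $n$ participants. An unknown set $\cH$ of $h$ of them is honest, and the others form a fraction $\alpha<\frac12$. At step $t$ the server holds $w_t\in\mathbb{R}^d$. Each $j\in\cH$ then receives a loss $f_t^j$, computes
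\begin{equation}\label{eq:local}
m_t^j=(1-\nu_t)m_{t-1}^j+\nu_t\nabla f_t^j(w_t),\qquad z_{t+1}^j=w_t-\eta_tm_t^j,
\end{equation}
and sends $z_{t+1}^j$. Here $\eta_t>0$ is the step size and $\nu_t\in(0,1]$ is the momentum parameter. The choice $\nu_t\equiv1$ gives online gradient descent. The Byzantine participants send arbitrary vectors, and the server sets $w_{t+1}=AGG(z_{t+1}^1,\dots,z_{t+1}^n)$. A bar denotes an average over $\cH$, and $f_t:=\frac1h\sum_{j\in\cH}f_t^j$.

\begin{definition}[Robust bounded aggregation rule \cite{dong}]\label{def:agg}
The rule $AGG$ is robust bounded with constant $C_\alpha$ if, whatever the messages and whichever $h$ participants are honest,
\[
\|AGG(z^1,\dots,z^n)-\bar z\|^2\le C_\alpha^2\max_{j\in\cH}\|z^j-\bar z\|^2 .
\]
\end{definition}

We fix such a rule throughout. By \eqref{eq:local}, the server's update can be written as
\begin{equation}\label{eq:server}
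w_{t+1}=w_t-\eta_t(\bar m_t+e_t),\qquad \|e_t\|^2\le C_\alpha^2\max_{j\in\cH}\|m_t^j-\bar m_t\|^2 .
\end{equation}

Fix $0<\mu\le L$. A differentiable function $\phi$ is $L$-smooth if $\nabla\phi$ is $L$-Lipschitz. If it is also convex, then for all $x,y$ \cite[Theorem 2.1.5]{nesterov},
\begin{equation}\label{eq:smooth}
\frac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\frac L2\|x-y\|^2 .
\end{equation}
It is $\mu$-strongly convex if the middle expression is always at least $\frac\mu2\|x-y\|^2$.

To treat all schedules at once, we call a sequence of step sizes \emph{admissible} if, for all $t$,
\begin{equation}\label{eq:adm}
0<\eta_{t+1}\le\eta_t\le\frac1{4L},\qquad\frac1{\eta_{t+1}}-\frac1{\eta_t}\le\frac\mu4 .
\end{equation}
For $0<\eta\le\frac1{4L}$ and $c\ge\frac4\mu$, both $\eta_t=\eta$ and $\eta_t=\min\{\eta,\frac ct\}$ are admissible.

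\section{Linear Adversarial Regret Bounds of Robustly Aggregated Gradient Descent}
\label{sec:adv}

In this section $w^*$ minimizes $\sum_{t=1}^Tf_t$, and the adversarial regret is $R_T:=\sum_{t=1}^T(f_t(w_t)-f_t(w^*))$. The following hypotheses are Assumptions 1--4 of \cite{dong}.

\begin{assumption}[Regular losses]\label{as:loss}
Every honest loss $f_t^j$ is $L$-smooth and $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Bounded deviation and gradient at $w^*$]\label{as:dev}
For all $t$ and all $j\in\cH$, we have $\|\nabla f_t^j(w_t)-\nabla f_t(w_t)\|^2\le\sigma^2$ and $\|\nabla f_t(w^*)\|^2\le\xi^2$.
\end{assumption}

\begin{theorem}\label{thm:adv}
Let Assumptions \ref{as:loss} and \ref{as:dev} hold, let $\nu_t\equiv1$, and let $\eta_1,\eta_2,\dots$ be admissible. Then
\begin{equation}\label{eq:adv}
R_T\le\frac{\|w_1-w^*\|^2}{2\eta_1}+\xi^2\sum_{t=1}^T\eta_t+\frac2\mu C_\alpha^2\sigma^2T .
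\end{equation}
In particular,
\begin{equation}\label{eq:advcases}
R_T\le\frac2\mu C_\alpha^2\sigma^2T+
\begin{cases}
\frac1{2\eta}\|w_1-w^*\|^2+\eta\xi^2T&\text{if }\eta_t=\eta\le\frac1{4L},\\[3pt]
\big(\frac1{2c}\|w_1-w^*\|^2+c\xi^2\big)\sqrt T&\text{if }\eta_t=\frac c{\sqrt T}\le\frac1{4L},\\[3pt]
2L\|w_1-w^*\|^2+\frac9\mu\xi^2\log T&\text{if }\eta_t=\min\{\frac1{4L},\frac8{\mu t}\}.
\end{cases}
\end{equation}
\end{theorem}

We prove this in Appendix \ref{app:adv}. The three bounds in \eqref{eq:advcases} imply those of \cite[Theorem 1]{dong} term by term. The Byzantine term is the same, and the initial term is halved. The coefficients $\eta$, $c$ and $9/\mu$ attached to $\xi^2$ replace $2\eta+8L^2\eta^2/\mu$, $2c$ and $48L/\mu^2$.

The instance in \cite[Example 1]{dong} shows that linear growth does occur. One argument covers every rule that satisfies Definition \ref{def:agg}.

\begin{example}
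Let $n=3$, $\cH=\{1,2\}$, $f_t^1(w)=\frac12(w-\sigma)^2$, $f_t^2(w)=\frac12(w+\sigma)^2$ and $w_1=\sigma$. The assumptions hold with $L=\mu=1$, $w^*=0$ and $\xi=0$. Whenever $w_t=\sigma$, participant 1 sends $\sigma$. Let participant 3 send $\sigma$ as well. Definition \ref{def:agg}, applied with $\{1,3\}$ as the honest set, forces $w_{t+1}=\sigma$. Hence $R_T=\frac12\sigma^2T$ for any step sizes.
\end{example}

\section{Sublinear Stochastic Regret Bounds of Robustly Aggregated Momentum}
\label{sec:sto}

Now the honest losses are drawn from a common distribution with mean $F$. Let $w^*$ minimize $F$. The stochastic regret is $S_T:=\E\sum_{t=1}^T(F(w_t)-F(w^*))$. Let $\cF_t$ denote the history before the losses of step $t$ are drawn, which determines $w_t$ and all $m_{t-1}^j$. The following hypotheses are the i.i.d.\ model and Assumptions 5--7 of \cite{dong}.

\begin{assumption}[Regular expected loss]\label{as:F}
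$F$ is $L$-smooth and $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Independent noise of bounded variance]\label{as:noise}
Given $\cF_t$, the vectors $\delta_t^j:=\nabla f_t^j(w_t)-\nabla F(w_t)$, $j\in\cH$, are independent and have mean zero. Moreover, $\E\|\delta_t^j\|^2\le\sigma^2$.
\end{assumption}

The initial vectors $w_1$ and $m_0^j$ are arbitrary, and may be random with finite second moments. As in \cite{dong}, the momentum parameter is proportional to the preceding step size. The extra number $\eta_0$ below only serves to specify $\nu_1$.

\begin{theorem}\label{thm:sto}
Let Assumptions \ref{as:F} and \ref{as:noise} hold. Let $\lambda\ge4L$, let $\eta_0,\eta_1,\dots$ be admissible with $\eta_0\le1/\lambda$, and set $\nu_t=\lambda\eta_{t-1}$. Then
\begin{equation}\label{eq:sto}
S_T\le\frac{2A}{\eta_0}+\frac{2\sigma^2}h\Big(1+\frac{3\lambda}\mu h^2C_\alpha^2\Big)\sum_{t=0}^{T-1}\eta_t,
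\end{equation}
where
\[
A:=\E\Big[\|w_1-w^*\|^2+\frac{\|\bar m_0\|^2}{\lambda^2}+\frac{3C_\alpha^2}{\mu\lambda}\sum_{j\in\cH}\|m_0^j-\bar m_0\|^2\Big].
\]
In particular, take $\lambda=8\sqrt3L^2/\mu$ and $\eta_0=\eta_1$, and put $K:=84\,\frac{\sigma^2}h(1+h^2C_\alpha^2)\frac{L^2}{\mu^2}$. Then
\begin{equation}\label{eq:stocases}
S_T\le
\begin{cases}
\frac{2A}\eta+K\eta T&\text{if }\eta_t=\eta\le\frac\mu{16L^2},\\[3pt]
\big(\frac{2A}c+Kc\big)\sqrt T&\text{if }\eta_t=\frac c{\sqrt T}\le\frac\mu{16L^2},\\[3pt]
\frac{32L^2}\mu A+Kc\,(1+\log T)&\text{if }\eta_t=\min\{\frac\mu{16L^2},\frac ct\}\text{ with }c\ge\frac4\mu .
\end{cases}
\end{equation}
\end{theorem}

We prove this in Appendix \ref{app:sto}. The bounds \eqref{eq:stocases} are the three assertions of \cite[Theorem 2]{dong}, with $L^2/\mu^2$ in place of $L^4/\mu^4$. The $\mathcal O$-notation of that theorem suppresses $c$ and the initialization constant, both of which appear in \cite[Appendix B]{dong}.

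\begin{remark}
The choice of $\nu_1$ affects only the initialization constant, since Theorem \ref{thm:sto} can be applied from step 2 with initial vectors $w_2$ and $m_1^j$. If the momenta start at zero, then $A=\E\|w_1-w^*\|^2$.
\end{remark}

\begin{remark}
A smaller $\lambda$ reduces the Byzantine term further. With $\lambda=4L$, $\eta_t=\min\{\frac1{4L},\frac4{\mu t}\}$ and $\eta_0=\eta_1$, inequality \eqref{eq:sto} gives
\[
S_T\le8LA+\frac{8\sigma^2}{\mu h}\Big(1+\frac{12L}\mu h^2C_\alpha^2\Big)(1+\log T).
\]
\end{remark}

\section{Conclusions}
\label{sec:conc}

Both regret theorems of \cite{dong} follow from one inequality for inexact online gradient descent. The Byzantine participants enter it as a gradient error, and momentum enters it as a translation of the losses. The argument uses convexity and bounds cumulative loss, so it does not replace the nonconvex and last-iterate analyses cited in Section \ref{sec:related}. Whether those admit a similar reduction is a natural next question.

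\appendices

\section{Proof of Theorem \ref{thm:adv}}
\label{app:adv}

Both theorems rest on the following deterministic lemma, proved in Appendix \ref{app:lem}.

\begin{lemma}\label{lem:ogd}
Let $\phi_1,\dots,\phi_T$ be $L$-smooth and $\mu$-strongly convex. Let $x_{t+1}=x_t-\eta_t(\nabla\phi_t(x_t)+e_t)$, with admissible step sizes and arbitrary vectors $e_t$. Then, for every $w\in\mathbb{R}^d$,
\[
\sum_{t=1}^T\big(\phi_t(x_t)-\phi_t(w)\big)\le\frac{\|x_1-w\|^2}{2\eta_1}+\sum_{t=1}^T\Big(\eta_t\|\nabla\phi_t(w)\|^2+\frac2\mu\|e_t\|^2\Big).
\]
\end{lemma}

When $\nu_t\equiv1$, the update \eqref{eq:server} has $\bar m_t=\nabla f_t(w_t)$ and $\|e_t\|^2\le C_\alpha^2\sigma^2$. Lemma \ref{lem:ogd} with $\phi_t=f_t$, $x_t=w_t$ and $w=w^*$ gives \eqref{eq:adv}, and the first two cases of \eqref{eq:advcases} follow by substitution.

In the third case $\eta_1=\frac1{4L}$, and $\sum_{t=1}^T\eta_t\le\frac1{4\mu}+\frac8\mu\log T\le\frac9\mu\log T$ for $T\ge2$. For $T=1$ we have $\nabla f_1(w^*)=0$, so we may take $\xi=0$. \qed

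\section{Proof of Theorem \ref{thm:sto}}
\label{app:sto}

Besides Lemma \ref{lem:ogd}, we use one estimate for moving averages, also proved in Appendix \ref{app:lem}.

\begin{lemma}\label{lem:avg}
Let $v_t=(1-\nu_t)v_{t-1}+\nu_t(g_t+\delta_t)$, where $\nu_t\in(0,1]$ and $\frac1{\nu_{t+1}}-\frac1{\nu_t}\le\frac12$. Suppose that all these vectors have finite second moments, that $v_{t-1}$ and $g_t$ are $\cF_t$-measurable, and that $\E[\delta_t\mid\cF_t]=0$. Then
\[
\sum_{t=0}^T\E\|v_t\|^2\le\frac2{\nu_1}\E\|v_0\|^2+2\sum_{t=1}^T\big(\E\|g_t\|^2+\nu_t\E\|\delta_t\|^2\big).
\]
\end{lemma}

The parameters of Theorem \ref{thm:sto} qualify, since $\frac1{\nu_{t+1}}-\frac1{\nu_t}\le\frac\mu{4\lambda}\le\frac12$. By induction from \eqref{eq:local} and \eqref{eq:server}, all $w_t$ and $m_t^j$ have finite second moments, so $S_T<\infty$. Assumption \ref{as:noise} gives $\E\|\bar\delta_t\|^2\le\sigma^2/h$. Write $H:=\sum_{t=0}^{T-1}\eta_t$, so that $\sum_{t=1}^T\nu_t=\lambda H$.

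\smallskip\noindent\textbf{Step 1: Translate the losses.} Define
\[
s_t:=\frac{1-\nu_t}\lambda\,\bar m_{t-1},\qquad x_t:=w_t-s_t,\qquad\phi_t(x):=F(x+s_t)+\langle\bar\delta_t,x\rangle .
\]
Each $\phi_t$ is $L$-smooth and $\mu$-strongly convex, and $\nabla\phi_t(x_t)=\nabla f_t(w_t)$. Using $\nu_{t+1}=\lambda\eta_t$ and then \eqref{eq:local},
\[
s_{t+1}=\frac{\bar m_t}\lambda-\eta_t\bar m_t=s_t+\eta_{t-1}\nabla\phi_t(x_t)-\eta_t\bar m_t .
\]
Subtracting this from \eqref{eq:server} cancels the momentum:
\begin{equation}\label{eq:key}
x_{t+1}=x_t-\eta_{t-1}\nabla\phi_t(x_t)-\eta_te_t .
\end{equation}

\smallskip\noindent\textbf{Step 2: Apply the adversarial bound.} On every sample path, \eqref{eq:key} is the iteration of Lemma \ref{lem:ogd}, with step sizes $\eta_{t-1}$ and errors $(\eta_t/\eta_{t-1})e_t$ of norm at most $\|e_t\|$. Take $w=w^*$. Since $x_t$ and $s_t$ are $\cF_t$-measurable, the terms linear in $\bar\delta_t$ have mean zero. Smoothness and $\nabla F(w^*)=0$ therefore give
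\begin{align*}
\E[\phi_t(x_t)-\phi_t(w^*)]&=\E[F(w_t)-F(w^*+s_t)]\ge\E[F(w_t)-F(w^*)]-\frac L2\E\|s_t\|^2,\\
\E\|\nabla\phi_t(w^*)\|^2&=\E\|\nabla F(w^*+s_t)\|^2+\E\|\bar\delta_t\|^2\le L^2\E\|s_t\|^2+\frac{\sigma^2}h .
\end{align*}
As $\frac L2+\eta_{t-1}L^2\le L$, taking expectations in Lemma \ref{lem:ogd} yields
\begin{equation}\label{eq:main}
S_T\le\frac{\E\|x_1-w^*\|^2}{2\eta_0}+\frac{\sigma^2H}h+L\sum_{t=1}^T\E\|s_t\|^2+\frac2\mu\sum_{t=1}^T\E\|e_t\|^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: Bound the two sums.} Apply Lemma \ref{lem:avg} to $v_t=\bar m_t$, with $g_t=\nabla F(w_t)$ and $\delta_t=\bar\delta_t$. By \eqref{eq:smooth}, $\|\nabla F(w_t)\|^2\le2L(F(w_t)-F(w^*))$. Since $\|s_t\|\le\|\bar m_{t-1}\|/\lambda$ and $\lambda\ge4L$,
\begin{equation}\label{eq:s}
L\sum_{t=1}^T\E\|s_t\|^2\le\frac{2L}{\lambda^2}\Big(\frac{\E\|\bar m_0\|^2}{\lambda\eta_0}+2LS_T+\frac{\lambda\sigma^2H}h\Big)\le\frac{\E\|\bar m_0\|^2}{2\lambda^2\eta_0}+\frac{S_T}4+\frac{\sigma^2H}{2h}.
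\end{equation}
Apply it again to $v_t=m_t^j-\bar m_t$, with $g_t=0$ and $\delta_t=\delta_t^j-\bar\delta_t$. Bounding the maximum in \eqref{eq:server} by a sum, and using $\sum_j\|\delta_t^j-\bar\delta_t\|^2\le\sum_j\|\delta_t^j\|^2$, we get
\begin{equation}\label{eq:e}
\frac2\mu\sum_{t=1}^T\E\|e_t\|^2\le\frac{4C_\alpha^2}\mu\Big(\frac1{\lambda\eta_0}\sum_{j\in\cH}\E\|m_0^j-\bar m_0\|^2+\lambda h\sigma^2H\Big).
\end{equation}
Finally, $\frac12\|x_1-w^*\|^2\le\|w_1-w^*\|^2+\|\bar m_0\|^2/\lambda^2$. Inserting this, \eqref{eq:s} and \eqref{eq:e} into \eqref{eq:main} gives
\[
\frac34S_T\le\frac32\Big[\frac A{\eta_0}+\frac{\sigma^2}h\Big(1+\frac{3\lambda}\mu h^2C_\alpha^2\Big)H\Big],
\]
which is \eqref{eq:sto}.

For \eqref{eq:stocases}, note that $\lambda=8\sqrt3L^2/\mu\ge4L$ and that the three schedules are admissible with $\lambda\eta_0\le\sqrt3/2$. Since $48\sqrt3<84$, the coefficient of $H$ in \eqref{eq:sto} is at most $K$. The constant schedules have $H=\eta T$ and $H=c\sqrt T$. The diminishing one has $\eta_0=\eta_1=\frac\mu{16L^2}$ and $H\le2\eta_1+c\log T\le c(1+\log T)$. \qed

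\section{Proof of Supporting Lemmas}
\label{app:lem}

\subsection{Proof of Lemma \ref{lem:ogd}}

Put $r_t:=\|x_t-w\|$. For a fixed $t$, write $g:=\nabla\phi_t(x_t)$, $a:=\nabla\phi_t(w)$ and $\Delta:=\phi_t(x_t)-\phi_t(w)$. Adding the strong convexity inequality to the left inequality in \eqref{eq:smooth} gives
\[
2\langle g,x_t-w\rangle\ge2\Delta+\frac\mu2r_t^2+\frac1{2L}\|g-a\|^2 .
\]
Since $\eta_t\le\frac1{4L}$, we also have $\eta_t\|g\|^2\le\frac1{2L}\|g-a\|^2+2\eta_t\|a\|^2$. Expanding the square,
\[
\|x_t-\eta_tg-w\|^2\le\Big(1-\frac{\mu\eta_t}2\Big)r_t^2-2\eta_t\Delta+2\eta_t^2\|a\|^2 .
\]
The left side equals
\[
\|x_{t+1}-w+\eta_te_t\|^2\ge r_{t+1}^2-2\eta_tr_{t+1}\|e_t\|\ge\Big(1-\frac{\mu\eta_t}4\Big)r_{t+1}^2-\frac{4\eta_t}\mu\|e_t\|^2 .
\]
Comparing the two bounds and dividing by $2\eta_t$,
\[
\Delta\le\Big(\frac1{2\eta_t}-\frac\mu4\Big)r_t^2-\Big(\frac1{2\eta_t}-\frac\mu8\Big)r_{t+1}^2+\eta_t\|a\|^2+\frac2\mu\|e_t\|^2 .
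\]
Sum over $t$. By \eqref{eq:adm}, the total coefficient of each of $r_2^2,\dots,r_{T+1}^2$ is nonpositive, and that of $r_1^2$ is at most $\frac1{2\eta_1}$. \qed

\subsection{Proof of Lemma \ref{lem:avg}}

Put $p_t:=\E\|v_t\|^2$ and $q_t:=\E\|g_t\|^2+\nu_t\E\|\delta_t\|^2$. The cross term with $\delta_t$ has mean zero and the squared norm is convex, so
\[
p_t=\E\|(1-\nu_t)v_{t-1}+\nu_tg_t\|^2+\nu_t^2\E\|\delta_t\|^2\le(1-\nu_t)p_{t-1}+\nu_tq_t .
\]
Dividing by $\nu_t$ and summing,
\[
\frac{p_0}{\nu_1}+\sum_{t=1}^Tq_t\ge p_0+\sum_{t=1}^{T-1}\Big(1+\frac1{\nu_t}-\frac1{\nu_{t+1}}\Big)p_t+\frac{p_T}{\nu_T}\ge\frac12\sum_{t=0}^Tp_t ,
\]
as claimed. \qed

\end{document}
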